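# QUANTITATIVE STABILITY OF GRADIENT FLOWS: THE TRAJECTORY DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two proper lower semicontinuous convex functions on a Hilbert space, whose subgradient graphs meet a fixed ball, through their gradient flows on a unit time interval. On bounded sets and at bounded speed, the trajectories depend on the subgradient mapping with Hölder exponent 2/3 for the graph distance. Conversely, they determine the Moreau-Yosida approximate, up to a constant, with exponent 2/3, and the subgradient mapping with exponent 3/7. The first two exponents are optimal in dimension at least two, and the third in dimension at least three.

## 1. PRELIMINARIES

A convex minimization problem can be described by its epigraph, by the graph of its subgradient mapping, or by its curves of steepest descent. The topological links between these descriptions are classical [2, 6, 7]; see [12] for recent results in metric spaces. Attouch and Wets [4] made the first link quantitative. They proved that the graph distance between two subgradient mappings is Lipschitz equivalent to the distance between their resolvents, and that it is bounded by a multiple of the square root of the epi-distance [4, Theorems 5.1 and 5.2]. We ask what becomes of that equivalence when the resolvent is replaced by the flow itself.

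Quantitative estimates for semigroups generated by maximal monotone operators were obtained by Attouch, Moudafi, and Riahi [3]. In that generality monotonicity yields the exponent 1/2, and nothing better is true (Remark 2.4). We know of no quantitative result in the opposite direction. The closest ones recover a convex function from its slope [5, 8]. There the speed of the flow is given at every point, whereas here only approximate positions are known.

For gradient flows the square root turns out to be the wrong modulus in both directions. Let $d^S_\rho$ be the distance between trajectories introduced in Definition 1.1. If the graphs of $\partial f$ and $\partial g$ meet the ball of radius $\rho\ge1$, we prove that
$$
d^S_\rho(f,g)\le\kappa\,[\operatorname{haus}_\gamma(\partial f,\partial g)]^{2/3},
\qquad
\operatorname{haus}_\rho(\partial f,\partial g)\le\kappa\,[d^S_\gamma(f,g)]^{3/7},
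$$
where $\kappa$ and $\gamma$ depend only on $\rho$.

The first inequality is proved in §2, by way of an estimate for velocities. §3 compares the values of two functions along nearby trajectories, and §4 uses this comparison to recover the function and its subgradients. §5 shows that the exponent 2/3 is optimal from dimension two on, and the exponent 3/7 from dimension three on.

We follow the notation of [4]. Throughout, $X$ is a real Hilbert space, $X\times X$ carries the maximum norm, and $\mathbb B$ is the closed unit ball. For sets $C,D$, put $C_\rho=C\cap\rho\mathbb B$ and $e(C,D)=\sup_{x\in C}d(x,D)$. The functions $f,g:X\to\mathbb R\cup\{\infty\}$ are always proper, lower semicontinuous, and convex. Their *$\rho$-graph distance* is
$$
\operatorname{haus}_\rho(\partial f,\partial g)=\max\{e((\operatorname{gph}\partial f)_\rho,\operatorname{gph}\partial g),\ e((\operatorname{gph}\partial g)_\rho,\operatorname{gph}\partial f)\}.
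$$
The Moreau-Yosida approximate is $f_\lambda(z)=\min_x\{f(x)+\|z-x\|^2/2\lambda\}$, and
$$d_{\lambda,\rho}(f,g)=\sup_{\|z\|\le\rho}|f_\lambda(z)-g_\lambda(z)|.$$
The minimum is attained at $J^f_\lambda z$, and $J_\lambda^f$ is nonexpansive. The gradient $\nabla f_\lambda=\lambda^{-1}(I-J^f_\lambda)$ is $\lambda^{-1}$-Lipschitz. Moreover, $b\in\partial f(y)$ if and only if $y=J^f_\lambda(y+\lambda b)$, and then $b=\nabla f_\lambda(y+\lambda b)$.

A *trajectory* of $f$ is a Lipschitz map $u:[0,\infty)\to X$ such that $-u'\in\partial f(u)$ a.e. We use the following facts from [6, Chapter III]. Exactly one trajectory starts at each point of $\operatorname{dom}\partial f$, and the distance between two trajectories of $f$ is nonincreasing. For every $t$, the set $\partial f(u(t))$ has an element $p(t)$ of least norm. One has $u'=-p$ a.e., $\|p(\cdot)\|$ is nonincreasing, and
$$
f(u(s))-f(u(t))=\int_s^t\|p(\tau)\|^2\,d\tau\qquad(s\le t).\tag{1.1}
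$$
We call $\|p(0)\|$ the *speed* of $u$. For a trajectory $v$ of $g$, the corresponding subgradient is denoted by $q(t)$.

**Definition 1.1.** Let $\mathcal T(f)$ be the set of trajectories of $f$, and let $\mathcal T_\rho(f)$ consist of those that start in $\rho\mathbb B$ with speed at most $\rho$. The *$\rho$-trajectory distance* is
$$
d^S_\rho(f,g)=\max\{e(\mathcal T_\rho(f),\mathcal T(g)),\ e(\mathcal T_\rho(g),\mathcal T(f))\},
$$
the excess being computed with $\max_{0\le t\le1}\|u(t)-v(t)\|$.

Like the graph distance, this quantity makes sense when the domains of $f$ and $g$ are disjoint.

## 2. FROM SUBGRADIENT MAPPINGS TO TRAJECTORIES

Monotonicity bounds the distance between two trajectories in terms of the distance between their velocities. For subgradient mappings there is also a bound in the reverse direction, and we shall combine the two.

**Lemma 2.1.** *Let $u\in\mathcal T(f)$, $t\ge0$, $h>0$, and $(y,b)\in\operatorname{gph}\partial f$. Then*
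$$
\int_t^{t+h}\langle p(\tau),p(\tau)-b\rangle\,d\tau\le\langle p(t)-b,u(t)-y\rangle.\tag{2.1}
$$
*In particular,*
$$
\frac1h\int_t^{t+h}\|p(\tau)-p(t)\|^2\,d\tau\le\|p(t)\|^2-\|p(t+h)\|^2.\tag{2.2}
$$

*Proof.* Add the inequalities
$$f(u(t+h))\ge f(y)+\langle b,u(t+h)-y\rangle,\qquad f(y)\ge f(u(t))+\langle p(t),y-u(t)\rangle,$$
and use (1.1). For (2.2), take $(y,b)=(u(t),p(t))$ and use $2\langle p,p-b\rangle=\|p-b\|^2+\|p\|^2-\|b\|^2$. □

If $a\ge0$ is nonincreasing, then
$$
\int_0^\infty[a(t)-a(t+h)]\,dt\le h\,a(0).\tag{2.3}
$$
Thus (2.2) gives the velocity half a derivative in $L^2$. This regularity is known, and is closely tied to the first-order convergence of the implicit Euler scheme [9, 10, 11]. The next lemma is a version for two trajectories.

**Lemma 2.2.** *Let $u\in\mathcal T(f)$ and $v\in\mathcal T(g)$ have speeds at most $V$, and let $\varepsilon\ge0$, $L>0$. Suppose that for all $t\in[0,L]$, the point $(v(t),q(t))$ is within $\varepsilon$ of a point of $\operatorname{gph}\partial f$, and $(u(t),p(t))$ is within $\varepsilon$ of a point of $\operatorname{gph}\partial g$. Then*
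$$
D:=\langle p-q,u-v\rangle+\varepsilon\|p-q\|+\varepsilon\|u-v\|+\varepsilon^2
$$
*is nonnegative on $[0,L]$, and*
$$
\int_0^L\|p-q\|^2\le16V\Big(\int_0^LD\Big)^{1/2}+8\varepsilon VL.\tag{2.4}
$$
*In particular, if $f=g$,*
$$
\int_0^L\|u'-v'\|^2\le12V\big(\|u(0)-v(0)\|^2-\|u(L)-v(L)\|^2\big)^{1/2}.\tag{2.5}
$$

*Proof.* Fix $t$, and choose $(y,b)\in\operatorname{gph}\partial f$ within $\varepsilon$ of $(v(t),q(t))$. Then $0\le\langle p(t)-b,u(t)-y\rangle\le D(t)$. Replacing $b$ by $q(t)$ on the left of (2.1) costs at most $\varepsilon Vh$, so
$$
\frac1h\int_t^{t+h}\|p(\tau)-q(t)\|^2d\tau\le\frac{2D(t)}h+2\varepsilon V+\|q(t)\|^2-\|p(t+h)\|^2.
$$
Add the inequality obtained by exchanging the two trajectories. With $a=\|p\|^2+\|q\|^2$, the displayed integral mean is then at most
$$4D(t)/h+4\varepsilon V+a(t)-a(t+h).$$
Together with (2.2), this yields
$$
\|p(t)-q(t)\|^2\le8D(t)/h+8\varepsilon V+4[a(t)-a(t+h)].
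$$
By (2.3), the integral over $[0,L]$ is at most $8h^{-1}\int_0^L D+8\varepsilon VL+8V^2h$. Taking the infimum over $h$ gives (2.4). If $f=g$, take $\varepsilon=0$, so that $D=-\frac12\frac d{dt}\|u-v\|^2$. □

**Theorem 2.3.** *For every $\rho\ge1$ there is a constant $\kappa$, depending only on $\rho$, with the following properties.*

(a) *Suppose $\operatorname{haus}_{2\rho}(\partial f,\partial g)<\varepsilon\le1$. If $u\in\mathcal T_\rho(f)$, $v\in\mathcal T_\rho(g)$, and $\|u(0)-v(0)\|\le\varepsilon$, then*
$$
\max_{0\le t\le1}\|u(t)-v(t)\|\le\kappa\varepsilon^{2/3},\qquad\|u'-v'\|_{L^2(0,1)}\le\kappa\varepsilon^{1/3}.
$$

(b) *If $\operatorname{gph}\partial f$ and $\operatorname{gph}\partial g$ meet $\rho\mathbb B$, then*
$$
d^S_\rho(f,g)\le\kappa\,[\operatorname{haus}_{2\rho+2}(\partial f,\partial g)]^{2/3}.
$$

*Proof.* (a) On $[0,1]$ both $(u,p)$ and $(v,q)$ stay in $2\rho\mathbb B$, so Lemma 2.2 applies. Call $m$ and $P$ the two quantities to be estimated. For $t\le1$,
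$$
\tfrac12\|u(t)-v(t)\|^2+\int_0^tD\le\varepsilon P+\varepsilon m+\tfrac32\varepsilon^2.
$$
Since $D\ge0$, it follows that
$$
m^2\le4\varepsilon P+10\varepsilon^2,\qquad\int_0^1D\le3\varepsilon P+7\varepsilon^2.\tag{2.6}
$$
Now (2.4) gives $P^2\le C(\sqrt{\varepsilon P}+\varepsilon)$, with $C$ depending only on $\rho$. Hence $P\le\kappa\varepsilon^{1/3}$, and (2.6) gives the bound for $m$.

(b) Since $d^S_\rho(f,g)\le4\rho$, we may suppose that $\operatorname{haus}_{2\rho+2}(\partial f,\partial g)<\varepsilon\le1$. Given $u\in\mathcal T_\rho(f)$, choose $(y,b)\in\operatorname{gph}\partial g$ within $\varepsilon$ of $(u(0),p(0))$. The trajectory of $g$ starting at $y$ belongs to $\mathcal T_{\rho+1}(g)$. Apply (a) with $\rho+1$, exchange $f$ and $g$, and let $\varepsilon$ decrease to the graph distance. □

*Remark 2.4.* For general maximal monotone operators, (2.6) remains valid and $P\le2\rho$, which gives the exponent 1/2. This cannot be improved. On $\mathbb R^2=\mathbb C$, let $Ax=inx$ and $Bx=i(n+1)x$. Then $\operatorname{haus}_\gamma(A,B)\le\gamma/n^2$. The trajectory $e^{-int}/n$ of $A$ has speed 1, and is at distance at least $|1-e^{i}|/2n$ from every trajectory of $B$.

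On the real line the dependence is Lipschitz. In the setting of (a), monotonicity gives $\frac d{dt}|u-v|\le\varepsilon$ wherever $|u-v|>\varepsilon$, so that $m\le2\varepsilon$.

## 3. FUNCTION VALUES ALONG NEARBY TRAJECTORIES

In this section and the next we suppose that
$$
d^S_\gamma(f,g)<\delta\le\tfrac12.
$$
The letter $C$ denotes constants that depend only on the bound $R\ge1$ (or $\rho\ge1$) in the statement at hand. In particular, they do not depend on $\gamma$. The phrase "$\gamma$ large" means that $\gamma$ exceeds such a constant, so that $\gamma$ can be fixed at the end of each proof.

We call $(u,v)$ an *$R$-pair* if $u\in\mathcal T_R(f)$, $v\in\mathcal T_R(g)$, and $\|u-v\|\le R\delta$ on $[0,\frac12]$. Its *gap* is
$$
\Phi(u,v)=f(u(0))-g(v(0)).
$$
The gap is a substitute for $f-g$, which may be nowhere finite. Our aim is to show that it varies little from one pair to another.

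**Lemma 3.1.** *If $\gamma\ge R$, every element of $\mathcal T_R(f)$ or $\mathcal T_R(g)$ belongs to a $(2R+2)$-pair.*

*Proof.* Given $u\in\mathcal T_R(f)$, choose $v\in\mathcal T(g)$ within $\delta$ of $u$ on $[0,1]$. Its speed may be large. However, for a.e. $t<\delta$,
$$
-\tfrac12\tfrac d{dt}\|v(t)-v(\delta)\|^2=\langle q(t),v(t)-v(\delta)\rangle\ge g(v(t))-g(v(\delta))\ge(\delta-t)\|q(\delta)\|^2.
$$
Integration gives $\delta\|q(\delta)\|\le\|v(0)-v(\delta)\|\le(R+2)\delta$. Thus $v(\cdot+\delta)$ has speed at most $R+2$, and it is within $(R+1)\delta$ of $u$ on $[0,\frac12]$. The other case is symmetric. □

With a time $L\in[\delta,\frac12]$ we associate
$$
\omega=\delta^{2/3}L^{1/3},\qquad n=\lceil(L/\delta)^{2/3}\rceil.
$$
These numbers satisfy
$$
\delta\le\omega\le L,\qquad L/\omega\le n\le2L/\omega,\qquad\delta\sqrt n\le2\omega.\tag{3.1}
$$
We first move in the direction of the flow.

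**Lemma 3.2.** *If $(u,v)$ is an $R$-pair and $\delta\le L\le\frac12$, then*
$$
|f(u(t))-g(v(t))-\Phi(u,v)|\le C\omega\qquad(0\le t\le L).
$$

*Proof.* By (1.1), we have to estimate $\int_0^t(\|p\|^2-\|q\|^2)$. Divide $[0,t]$ into $n$ intervals $I_k$ of length $h$, and let $p_k,q_k$ be the means of $p,q$ on $I_k$. By (2.2) and (2.3),
$$
0\le\int_0^t\|p\|^2-h\sum_k\|p_k\|^2=\frac1h\sum_k\iint_{s<\tau,\ s,\tau\in I_k}\|p(\tau)-p(s)\|^2\le R^2h.
$$
The same inequalities, used with $2h$, give
$$
\sum_k\|p_{k+1}-p_k\|^2\le\frac1{h^2}\int_0^t\!\int_s^{s+2h}\|p(\tau)-p(s)\|^2\,d\tau\,ds\le4R^2.
$$
Hence $\sum_k\|p_{k+1}-p_k\|\le2R\sqrt n$. All of this holds for $q$ as well.

Put $z_k=(u-v)(kh)$, so that $\|z_k\|\le R\delta$. Summation by parts gives
$$
\Big|h\sum_k(\|p_k\|^2-\|q_k\|^2)\Big|=\Big|\sum_k\langle p_k+q_k,z_{k-1}-z_k\rangle\Big|\le R\delta\,(4R+4R\sqrt n).
$$
The total is at most $C(L/n+\delta\sqrt n)\le C\omega$. □

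Next we move across the flow. The segment in the following lemma is allowed to be much longer than $L$, provided that the flow shortens it very little.

**Lemma 3.3.** *Let $\delta\le L\le\frac12$, let $z,\tilde z\in X$, and put $\ell=\|\tilde z-z\|$. Let $(u,v)$ and $(\tilde u,\tilde v)$ be $R$-pairs with $u(0)=J^f_Lz$ and $\tilde u(0)=J^f_L\tilde z$. Suppose that*

(i) *$\|\nabla f_L\|\le R$ on the segment $[z,\tilde z]$;*

(ii) *$\delta\ell^3\le RL^4$;*

(iii) *$\ell^2-\|\tilde u(L)-u(L)\|^2\le RL^2$.*

*If $\gamma\ge3R$, then $|\Phi(\tilde u,\tilde v)-\Phi(u,v)|\le C\omega$.*

*Proof.* For $0\le i\le n$, let $u_i$ be the trajectory of $f$ starting at $J^f_L(z+\frac in(\tilde z-z))$. By (i), the segment lies in $2R\mathbb B$ and $u_i\in\mathcal T_{3R}(f)$. Lemma 3.1 provides $C$-pairs $(u_i,v_i)$, and we take $v_0=v$, $v_n=\tilde v$. Write
$$
\Delta u_i=u_i-u_{i-1},\qquad\bar u_i=\tfrac12(u_i+u_{i-1}),\qquad k_i=\|\Delta u_i(0)\|^2-\|\Delta u_i(L)\|^2\ge0,
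$$
and define $\Delta v_i$, $\bar v_i$, $k_i'$ in the same way from the $v_i$.

We have $\|\Delta u_i(t)\|\le\ell/n$ for all $t$. The Cauchy-Schwarz inequality and (iii) give
$$
\sum_ik_i\le\frac{\ell^2-\|\tilde u(L)-u(L)\|^2}n\le RL\omega.
$$
Since $\|\Delta v_i-\Delta u_i\|\le C\delta$ on $[0,L]$, we have $k_i'\le k_i+C\delta\ell/n+C\delta^2$. Condition (ii) says that $\delta\ell\le CL\omega$, and (3.1) gives $n\delta^2\le4L\omega$. Therefore
$$
\sum_i(k_i+k_i')\le CL\omega.\tag{3.2}
$$
By (2.5), $\int_0^L\|\Delta u_i'\|\le CL^{1/2}k_i^{1/4}$, and similarly for $v$. Hölder's inequality, (3.2), and (3.1) now yield
$$
\delta\sum_i\int_0^L(\|\Delta u_i'\|+\|\Delta v_i'\|)\le C\delta L^{1/2}n^{3/4}(L\omega)^{1/4}\le CL\delta\sqrt n\le CL\omega.\tag{3.3}
$$

By convexity, $f(u_i)-f(u_{i-1})$ lies a.e. between $-\langle u_{i-1}',\Delta u_i\rangle$ and $-\langle u_i',\Delta u_i\rangle$. The difference of these two bounds has integral $k_i/2$ over $[0,L]$. Thus
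$$
\Big|\int_0^L[f(u_n)-f(u_0)]+I_u\Big|\le\tfrac14\sum_ik_i,\qquad\text{where } I_u=\sum_i\int_0^L\langle\bar u_i',\Delta u_i\rangle.\tag{3.4}
$$
The same holds for $g$, with $I_v$ and $k_i'$. With $w_i=u_i-v_i$,
$$
I_u-I_v=\sum_i\int_0^L\langle\bar w_i',\Delta u_i\rangle+\sum_i\int_0^L\langle\bar v_i',\Delta w_i\rangle.
$$
Integrate by parts in $t$ in the first sum, and sum by parts in $i$ in the second. Since $\|w_i\|\le C\delta$, we obtain from (3.3)
$$
|I_u-I_v|\le C\delta\Big(\ell+L+\sum_i\int_0^L(\|\Delta u_i'\|+\|\Delta v_i'\|)\Big)\le CL\omega.
$$
Combining this with (3.2) and (3.4),
$$
\Big|\frac1L\int_0^L\big([f(\tilde u)-g(\tilde v)]-[f(u)-g(v)]\big)\Big|\le C\omega.
$$
By Lemma 3.2, the two brackets differ from $\Phi(\tilde u,\tilde v)$ and $\Phi(u,v)$ by at most $C\omega$. □

**Proposition 3.4.** *Let $(u,v)$ and $(\tilde u,\tilde v)$ be $R$-pairs, and put $r=\|\tilde u(0)-u(0)\|$. For $\gamma$ large,*
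$$
|\Phi(\tilde u,\tilde v)-\Phi(u,v)|\le C(\delta+\delta^{2/3}r^{1/3}).
$$

*Proof.* Let $L=\max\{\delta,r/4R\}$, which is at most $\frac12$. Take $z=u(0)+Lp(0)$, and define $\tilde z$ in the same way from $\tilde u$. Then $\ell\le6RL$. Since $\nabla f_L(z)=p(0)$, we have $\|\nabla f_L\|\le7R$ on $[z,\tilde z]$. The three hypotheses of Lemma 3.3 therefore hold with $R$ replaced by a constant $C$. □

## 4. FROM TRAJECTORIES TO SUBGRADIENT MAPPINGS

The gaps control the Moreau-Yosida approximates from both sides. Let $\delta\le\lambda\le1$ and $\|z\|\le R$, and let $\gamma$ be large. If $\|\nabla f_\lambda(z)\|\le R$, Lemma 3.1 provides a $C$-pair whose first component starts at $J^f_\lambda z$. We choose one and denote its gap by $\Phi^f_\lambda(z)$. If $\|\nabla g_\lambda(z)\|\le R$, we define $\Phi^g_\lambda(z)$ from a pair whose second component starts at $J^g_\lambda z$.

**Lemma 4.1.** *Under these respective assumptions,*
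$$
f_\lambda(z)-g_\lambda(z)\ge\Phi^f_\lambda(z)-C\delta,\qquad f_\lambda(z)-g_\lambda(z)\le\Phi^g_\lambda(z)+C\delta.
$$

*Proof.* For the pair $(u,v)$ that defines $\Phi_\lambda^f(z)$,
$$
f_\lambda(z)=f(u(0))+\frac{\|z-u(0)\|^2}{2\lambda},\qquad g_\lambda(z)\le g(v(0))+\frac{\|z-v(0)\|^2}{2\lambda}.
$$
The quadratic terms differ by at most $C\delta$, because $\|z-u(0)\|\le R\lambda$ and $\|u(0)-v(0)\|\le C\delta\le C\lambda$. The second inequality is symmetric. □

**Theorem 4.2.** *For every $\rho\ge1$ there are constants $\gamma$ and $\kappa$, depending only on $\rho$, such that whenever $\operatorname{gph}\partial f$ and $\operatorname{gph}\partial g$ meet $\rho\mathbb B$,*
$$
\inf_{c\in\mathbb R}d_{1,\rho}(f,g+c)\le\kappa\,[d^S_\gamma(f,g)]^{2/3}.
$$

*Proof.* The hypothesis implies
$$
\|\nabla f_1(z)\|,\ \|\nabla g_1(z)\|\le\|z\|+3\rho.\tag{4.1}
$$
So the left-hand side is bounded, and we may suppose that $d_\gamma^S(f,g)<\delta\le\frac12$. For $z,z'\in\rho\mathbb B$, Lemma 4.1 and Proposition 3.4 give
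$$
(f_1-g_1)(z)-(f_1-g_1)(z')\le\Phi^g_1(z)-\Phi^f_1(z')+C\delta\le C\delta^{2/3}.
$$
Let $\delta$ decrease to $d^S_\gamma(f,g)$. □

The passage from $d_{1,\rho}$ to the graph distance costs a square root, as in the proof of [4, Theorem 5.2]. Theorem 4.2 would therefore give the exponent 1/3 for subgradients. To do better, we show that a discrepancy between the graphs produces a segment on which both functions are nearly affine. The flow hardly shortens such a segment, so Lemma 3.3 applies with a much smaller time.

**Theorem 4.3.** *For every $\rho\ge1$ there are constants $\gamma$ and $\kappa$, depending only on $\rho$, such that whenever $\operatorname{gph}\partial f$ and $\operatorname{gph}\partial g$ meet $\rho\mathbb B$,*
$$
\operatorname{haus}_\rho(\partial f,\partial g)\le\kappa\,[d^S_\gamma(f,g)]^{3/7}.
$$

*Proof.* The left-hand side is at most $2\rho$. We may thus suppose that $d_\gamma^S(f,g)<\delta$, with $\delta$ small in terms of $\rho$.

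Let $(x,x^*)\in(\operatorname{gph}\partial f)_\rho$. Put $y=J^g_1(x+x^*)$ and $y^*=x+x^*-y$. By (4.1), $(y,y^*)\in(\operatorname{gph}\partial g)_C$. Since $x^*-y^*=y-x$, the two graph points are at distance $s:=\|y-x\|$. By symmetry it suffices to prove that $s\le C\delta^{3/7}$. We may assume that $s\ge\delta$. Set
$$
L=\delta^{1/4}s^{3/4}.
$$
As $s\le C$ and $\delta$ is small, $\delta\le L\le\frac12$.

Let $z_0=x+Lx^*$, $z_1=y+Ly^*$, and $z_\tau=(1-\tau)z_0+\tau z_1$. Then $z_1-z_0=(1-L)(y-x)$, $\nabla f_L(z_0)=x^*$, and $\nabla g_L(z_1)=y^*$. The functions
$$
F(z)=f_L(z)-f_L(z_0)-\langle x^*,z-z_0\rangle,\qquad G(z)=g_L(z)-g_L(z_1)-\langle y^*,z-z_1\rangle
$$
are convex and nonnegative on $X$, and vanish at $z_0$ and $z_1$ respectively. Hence $F(z_\tau)$ is nondecreasing and $G(z_\tau)$ is nonincreasing for $\tau\in[0,1]$. With $\psi=f_L-g_L$,
$$
\psi(z_\tau)=F(z_\tau)-G(z_\tau)+\tau(1-L)s^2+\text{const}.\tag{4.2}
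$$

We first show that $F$ and $G$ are small on the segment. By (4.2), Lemma 4.1, and Proposition 3.4,
$$
F(z_1)+G(z_0)\le\psi(z_1)-\psi(z_0)\le\Phi^g_L(z_1)-\Phi^f_L(z_0)+C\delta\le C\delta^{2/3}s^{1/3}\le CL.
$$
Thus
$$
0\le F,\,G\le CL\quad\text{on }[z_0,z_1].\tag{4.3}
$$
A nonnegative function with $L^{-1}$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2F/L$. Consequently
$$
\|\nabla f_L\|,\ \|\nabla g_L\|\le C\quad\text{on }[z_0,z_1].\tag{4.4}
$$

We now check the hypotheses of Lemma 3.3 on the middle third of the segment. Put $a=z_{2/3}-z_{1/3}$. Condition (i) is (4.4). Condition (ii) holds because $\delta\|a\|^3\le\delta s^3=L^4$.

For (iii), let $z$ be either $z_{1/3}$ or $z_{2/3}$, and let $u$ be the trajectory of $f$ starting at $J^f_Lz$. Let $(w,b)$ be either $(J^f_Lz,\nabla f_L(z))$ or one of the points $(u(t),p(t))$ with $0\le t\le L$. Then $\|b\|\le C$, and the point $z'=w+Lb$ satisfies $\|z'-z\|\le CL$ and $\nabla F(z')=b-x^*$. Convexity and (4.3) give
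$$
\langle b-x^*,z_j-z\rangle\le F(z_j)-F(z')+CL\le CL\qquad(j=0,1).
$$
The vectors $z_1-z$ and $z-z_0$ are $a$ and $2a$ in some order, so $|\langle b-x^*,a\rangle|\le CL$. Since $z-u(L)=L\nabla f_L(z)+\int_0^Lp$, it follows that
$$
|\langle z-u(L)-2Lx^*,a\rangle|\le CL^2.
$$
Write $u$ and $\tilde u$ for the trajectories attached to $z_{1/3}$ and $z_{2/3}$, and let $a'=\tilde u(L)-u(L)$. Subtracting the two estimates gives $|\langle a-a',a\rangle|\le CL^2$. Therefore
$$
\|a\|^2-\|a'\|^2\le2\langle a-a',a\rangle\le CL^2,
$$
which is (iii).

Lemma 3.3 now yields $|\Phi^f_L(z_{2/3})-\Phi^f_L(z_{1/3})|\le C\omega$. By (4.4), the points $J^f_Lz_{2/3}$ and $J^g_Lz_{2/3}$ are at distance at most $CL$, so Proposition 3.4 yields $|\Phi^g_L(z_{2/3})-\Phi^f_L(z_{2/3})|\le C\omega$. Using (4.2), the monotonicity of $F$ and $G$, and Lemma 4.1, we arrive at
$$
\frac{s^2}6\le\psi(z_{2/3})-\psi(z_{1/3})\le\Phi^g_L(z_{2/3})-\Phi^f_L(z_{1/3})+C\delta\le C\omega=C\delta^{3/4}s^{1/4}.
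$$
This says that $s\le C\delta^{3/7}$. □

## 5. OPTIMALITY OF THE EXPONENTS

Both examples rely on the fact that a trajectory following a winding valley is slowed down. That small oscillations of an energy can alter its kinetics is familiar from the nonconvex "wiggly energies" of [1]. Here the oscillations must be weak enough to preserve convexity, and this fixes the exponents. In this section $\theta>0$ tends to zero, and constants do not depend on $\theta$.

**Example 5.1.** On $\mathbb R^2$, let $\chi(x)=\theta^3\sin(x/\theta^2)$ and
$$
f(x,y)=\tfrac12x^2+\theta|y-\chi(x)|,\qquad g(x,y)=\tfrac12x^2+\theta\max\{|y-\chi(x)|-\theta^3,0\}.
$$
Since $\theta|\chi''|\le1$, the functions $\frac12x^2\pm\theta(y-\chi(x))$ are convex, and so are $f$ and $g$. The subgradients of both have the form $(x-\sigma\theta\chi'(x),\sigma\theta)$. Here $\sigma$ is a subgradient, at $y-\chi(x)$, of $|\cdot|$ or of $\max\{|\cdot|-\theta^3,0\}$, respectively. A point of either graph is carried to the other by changing $y$ by at most $\theta^3$. Both graphs contain the origin, and
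$$
\operatorname{haus}_\gamma(\partial f,\partial g)\le\theta^3\quad\text{for all }\gamma.
$$

The curve $v(t)=(e^{-t},0)$ is a trajectory of $g$. Let $x(\cdot)$ solve
$$x'=-\frac{x}{1+\chi'(x)^2},\qquad x(0)=1.$$
Then $u=(x,\chi(x))$ is a trajectory of $f$: it corresponds to $\sigma\theta=x\chi'/(1+\chi'^2)$, and $|\sigma|\le1$. Separating variables,
$$
1=\int_{x(1)}^1\frac{1+\theta^2\cos^2(r/\theta^2)}r\,dr=\Big(1+\frac{\theta^2}2\Big)\log\frac1{x(1)}+O(\theta^4).
$$
Hence $x(1)-e^{-1}=\theta^2/2e+O(\theta^4)$. A trajectory of $g$ that starts within $d$ of $u(0)$ stays within $d+\theta^3$ of $v$. Therefore
$$
d^S_2(f,g)\ge\theta^2/4e-O(\theta^3).
$$
Moreover, the second component of $u'-v'$ is $\chi'(x)x'$, whose norm in $L^2(0,1)$ is of order $\theta$. □

In the next example a steeper slope compensates for the slowing down, so that a change in the function is nearly invisible in the flow.

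**Example 5.2.** Fix a nonzero smooth function $\beta$ with compact support in $(0,1)$, and a small constant $c>0$. We treat two cases together.

* In case (A), the variables are $(x,y,w)\in\mathbb R^3$, $L=\theta^4$, and $\alpha(\xi,\eta)=c\beta(\xi)\beta(\eta)$.
* In case (B), the variables are $(x,y)\in\mathbb R^2$, $L=1$, and $\alpha=c\beta(\xi)$. Everything involving $w$ or $\eta$ is then omitted.

Put
$$
\delta=L\theta^3,\qquad\mu=L\theta^2,\qquad s=\theta\sqrt L,\qquad\Psi(\xi,\eta)=\tfrac12\int_0^\xi(1+r)\alpha(r,\eta)^2\,dr.
$$
With $\alpha$ and $\Psi$ evaluated at $(x/L,w/s)$, define
$$
h(x)=x+\frac{\max\{x,0\}^2}{2L},\qquad\chi=\delta\alpha\sin(x/\mu),\qquad\varphi=s^2\Psi.
$$
Note that $1\le h'\le2$ for $x\le L$, and that $\varphi_x=\frac12\theta^2\alpha^2h'$. On the set $K=\{x\le L,\ |y|\le\delta\}$ let
$$
g=h(x)+\tfrac12w^2,\qquad f=g+\varphi+\theta|y-\chi|,
$$
and let $f=g=\infty$ outside $K$. Both subgradient graphs meet $\mathbb B$.

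*Convexity.* The functions $E=\varphi\pm\theta\chi$ vanish for $x\le0$. For $0\le x\le L$,
$$
|E_{xx}|\le Cc/L,\qquad|E_{xw}|\le Cc/\sqrt L,\qquad|E_{ww}|\le Cc,
$$
where $C$ depends only on $\beta$. On $0<x<L$ the Hessian of $h(x)+\frac12w^2$ is $\operatorname{diag}(1/L,1)$. For small $c$, therefore, $f$ is the maximum on $K$ of two convex $C^1$ functions. We also take $c$ so small that $|\chi|<\delta$.

*The flows are close.* The trajectories of $g$ satisfy $x'=-h'(x)$, $y'=0$, $w'=-w$. Consider any trajectory of $f$. It has $x'\le-1+O(\theta^2)$, so $x<L$ for $t>0$. Where $|y|=\delta$, the inclusion forces $|y'|\ge\theta$, so these times form a null set. Thus, for a.e. $t$ and some $\sigma\in\partial|\cdot|(y-\chi)$,
$$
x'=-h'(x)\big(1+\tfrac12\theta^2\alpha^2\big)+\sigma\theta\chi_x,\qquad y'=-\sigma\theta,\qquad w'=-w-\varphi_w+\sigma\theta\chi_w.\tag{5.1}
$$
Here $\chi_x=\theta\alpha\cos(x/\mu)+O(\theta^3)$, so $x'=-h'(x)+O(\theta^2)$. The region $x>0$ is left at a time $t_0\le2L$. From then on $x$ and $w$ obey the same equations as for $g$.

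In case (A) we have $|\varphi_w|+\theta|\chi_w|\le Cs$ and $sL=\delta$. Hence
$$
|w(t)-e^{-t}w(0)|\le C\delta\qquad(t\ge0).\tag{5.2}
$$
On the support of $\alpha$ we have $|w|\le s$, and so $|w'|\le Cs$. In both cases, it follows that along the trajectory
$$
\Big|\frac{d\alpha}{dt}\Big|\le\frac CL,\qquad\frac{d\chi}{dt}=-\theta\alpha h'(x)\cos(x/\mu)+O(\theta^3).
$$
For small $c$ and $\theta$ this gives $|d\chi/dt|\le\theta/2$. So $|y-\chi|$ decreases at rate at least $\theta/2$ as long as it is positive, and $y=\chi$ for $t\ge4\delta/\theta=4\mu$. From that time on, $\sigma\theta=-d\chi/dt$, and (5.1) becomes
$$
\frac{x'}{h'(x)}=-1+\tfrac12\theta^2\alpha^2\cos(2x/\mu)+O(\theta^4).
$$
Let
$$
T(x)=\int_0^x\frac{dr}{h'(r)},\qquad Q=\frac{\theta^2\mu\,\alpha^2\sin(2x/\mu)}{4h'(x)}.
$$
Then $|Q|\le CL\theta^4$. The derivative of $T(x)+Q$ along the trajectory is $-1+O(\theta^2)$ for $t\le4\mu$, is $-1+O(\theta^4)$ for $4\mu\le t\le t_0$, and is $-1$ for $t\ge t_0$. Consequently
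$$
|T(x(t))-T(x(0))+t|\le CL\theta^4\le C\delta.\tag{5.3}
$$
For the flow of $g$ the left-hand side vanishes. Since $T'\ge\frac12$ and $|y|\le\delta$, (5.2) and (5.3) show that the trajectories of $f$ and $g$ starting at any given point of $K$ remain within $C\delta$ of each other. Thus
$$
d^S_\gamma(f,g)\le C\delta\quad\text{for all }\gamma.
$$

*The subgradients are far apart in case* (A). Here $\delta=\theta^7$ and $s=\theta^3$. Choose $\eta$ with $\Psi_\eta(1,\eta)\ne0$. At $(L,0,s\eta)$, the function $f$ has the subgradient $(2,0,s\eta+s\Psi_\eta(1,\eta))$. Every subgradient of $g$ at $(x,y,w)$ has third component $w$. Hence
$$
\operatorname{haus}_3(\partial f,\partial g)\ge\tfrac12|\Psi_\eta(1,\eta)|\,s=\tfrac12|\Psi_\eta(1,\eta)|\,\delta^{3/7}.
$$

*The functions are far apart in case* (B). Here $\delta=\theta^3$. Both $J_1^f$ and $J_1^g$ send $(0,0)$ to $(-1,0)$ and $(5,0)$ to $(1,0)$. At these two image points, $f-g$ equals $0$ and $\theta^2\Psi(1)$ respectively. Hence
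$$
\inf_{b\in\mathbb R}d_{1,5}(f,g+b)\ge\tfrac12\Psi(1)\,\delta^{2/3}.\qquad\square
$$

**Theorem 5.3.** *Let $\rho\ge5$. If $\dim X\ge2$, the exponents in Theorems 2.3 and 4.2 cannot be increased. If $\dim X\ge3$, the exponent in Theorem 4.3 cannot be increased. This remains so if $\kappa$ and the radius on the right-hand side are enlarged and allowed to depend on $X$.*

*Proof.* Let $\theta\to0$ in Examples 5.1 and 5.2. In a larger space, compose the functions with the orthogonal projection onto $\mathbb R^2$ or $\mathbb R^3$. The additional components of the trajectories are constant and those of the subgradients vanish, so all the bounds above are preserved. □

*Remark 5.4.* The functions in Example 5.1 are finite everywhere, whereas Example 5.2 makes essential use of a thin domain. We do not know whether the exponents of §4 improve for functions with a common Lipschitz constant, nor what the best exponent in Theorem 4.3 is when $\dim X=2$.
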